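# A SHORT PROOF OF THE ALMOST SURE RATE AND ASYMPTOTIC NORMALITY OF SMOOTHED RANK NEAREST NEIGHBOR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an i.i.d. sample $(X_i,Y_i)$, $1\le i\le n$, and write $G_x$ for the conditional distribution function of $Y_1$ at a fixed value $x$ of $X_1$. Mehra, Rama Krishnaiah and Rao obtained a pointwise almost sure rate and a normal limit for the smoothed rank nearest neighbor estimator of $G_x$. Their result concerns interior points, smooth conditional distributions, kernels with vanishing moments and bounds uniform in $n$, and bandwidths $a_n$ small enough to control the bias. This paper derives both conclusions from one Riemann sum estimate, Hoeffding's inequality and Lindeberg's theorem. No empirical process theory is used. The kernel need only be Lipschitz in the rank variable, and the requirement $na_n^3\to\infty$ is weakened to $na_n\to\infty$.

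## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector in the plane whose first coordinate has a continuous distribution function (d.f.) $F$. Write $F_n$ for the empirical d.f. of $X_1,\dots,X_n$, and $G_x$ for the conditional d.f. of $Y_1$ given $X_1=x$. Kernel weights built from the ranks of the $X_i$ go back to Yang [16] and Stute [13]. The resulting estimators of $G_x$ were studied by Stute [14], [15] and by Horváth and Yandell [7]. Mehra, Rama Krishnaiah and Rao [9] allowed smoothing in the second coordinate as well. Given kernels $W_n$ and bandwidths $a_n$, put

$$
N=na_n,\qquad T_i=\frac{F_n(x)-F_n(X_i)}{a_n},\qquad W_n^*(t)=W_n(t,\infty).
$$

Their smoothed rank nearest neighbor estimator is

$$
\widehat G_{nx}(y)=\frac1{N\,t_n(x)}\sum_{i=1}^nW_n(T_i,\,y-Y_i),\qquad t_n(x)=\frac1N\sum_{i=1}^nW_n^*(T_i), \tag{1.1}
$$

taken to be $0$ unless $t_n(x)>0$.

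The purpose of this paper is to give a short proof of their main theorem [9, Theorem 3.1]. Under smoothness, kernel and bandwidth conditions, that theorem bounds the error of (1.1) almost surely (a.s.) by a multiple of

$$
\tau_n=(N^{-1}\log a_n^{-1})^{1/2},
$$

and gives a normal limit on the scale $N^{-1/2}$. The Nadaraya-Watson estimator and the deficiency comparisons of [9] are not considered here.

The proof in [9], following Stute's method, expands the kernel to second order about $(F(x)-F(X_i))/a_n$. The two correction terms are split further and bounded through Stute's theorem on the oscillation modulus [12] and Kiefer's bivariate law of the iterated logarithm [8]. Another argument removes the random domain of integration. Each differentiation of the kernel costs a factor $a_n^{-1}$, and it is assumed that $na_n^3\to\infty$.

We leave the ranks inside the kernel. The $T_i$ are consecutive points of the lattice $N^{-1}\mathbb Z$. Hence the denominator of (1.1), and the mean and variance of the numerator given the $X_i$, are all Riemann sums, and one estimate handles the three. The discrepancy $F_n-F$ enters only through the conditional law of $Y_i$, where it is not divided by $a_n$, so a crude bound on it suffices.

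The separate devices are known. Conditioning on the $X_i$ is familiar from Bhattacharya [1], Bhattacharya and Gangopadhyay [2] and, for general weights, Owen [10]. The splitting (3.1) below is the usual one; see, for instance, Portier [11]. Treating an ordered uniform design as equispaced is an idea used in wavelet regression by Cai and Brown [5]. For the $k$ neighbors nearest in distance, Portier [11] proves a functional limit theorem by bracketing, and Bugni, Canay and Kim [4] approximate the responses in total variation by a sample from $G_x$. These last two results do not exploit the cancellation of bias by higher order kernels, which the present theorem requires. Our contribution is the reduction of the whole theorem to Lemma 3.1 and a deterministic bias calculation.

Section 2 lists the assumptions, relates them to those of [9], and collects the tools. Section 3 proves the theorem and discusses its hypotheses.

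## 2. Assumptions and Preliminaries

The point $x$ and an integer $m\ge1$ are fixed, and $\lambda=F(x)$. Let $G^*_\eta=G_{F^{-1}(\eta)}$ be the conditional d.f. of $Y_1$ given $F(X_1)=\eta$. As in [9], $G_x$ is the version $G^*_\lambda$. The letter $C$ stands for constants, not always the same, which depend neither on $n$ nor on the arguments of the functions being bounded.

### 2.1. Assumptions

**A.I.**

(i) $F$ is continuous and $0<\lambda<1$.

(ii) $G_x$ has a bounded derivative of order $m+1$ on $\mathbb R$.

**A.II.** On a compact interval $J\subset(0,1)$ with $\lambda$ in its interior, each function $\eta\mapsto G^*_\eta(v)$ has $m+1$ continuous derivatives. The last of them is bounded over $(\eta,v)\in J\times\mathbb R$.

**A.III.**

(i) $W_n(t,s)=0$ for $|t|>1$, and $|W_n(t,s)-W_n(t',s)|\le C|t-t'|$ for all real $t,t',s$. In particular, $|W_n|\le C$.

(ii) $W_n(t,\cdot)$ is the d.f. of a finite signed measure $W_n(t,ds)$, whose total variation $V_n(t)$ satisfies $\int V_n(t)\,dt\le C$.

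(iii) $\int t^jW_n(t,s)\,dt=0$ for all $s$ and $1\le j\le m$.

(iv) The marginal $M_n(s)=\int W_n(t,s)\,dt$ satisfies $\int s^j\,dM_n(s)=0$ for $1\le j\le m$. For some numbers $b_n>0$,

$$
\int_{|s|\ge b_n}|s|^{m+1}\,|dM_n(s)|=O(b_n^{m+1}).
$$

(v) There is a function $k_1$ with $\int k_1=1$ such that, for each $t$, $W_n^*(t)\to k_1(t)$, and $W_n(t,s)\to k_1(t)I_{[s\ge0]}$ for all but countably many $s$.

**A.IV.**

(i) $a_n\to0$ and $N\to\infty$.

(ii) $a_n=O(b_n)$ and $b_n^{m+1}=O(\tau_n)$.

(iii) $N^{1/2}b_n^{m+1}\to0$.

**REMARK 2.1.** These conditions ask no more than is used in [9], where our A.IV(ii) appears within A.III(iv). Three points left implicit there have been made explicit.

*Uniformity.* The kernel bounds of [9] are worded for each fixed $n$ but applied with constants free of $n$. This happens for the derivatives in $t$ in [9, (3.5)–(3.9)], and for the variation in $s$ in [9, (3.13)]. Without some uniformity the theorem is false; see Remark 3.1.

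*The second variable.* Our A.I(ii) and A.III(iv) are the smoothness, moment and tail conditions in the form needed for [9, (3.14)–(3.15)]. The proof of part (b) in [9] invokes (3.13)–(3.15) there, so the moment and tail conditions belong to both parts of the theorem.

*Right continuity.* This is no restriction in A.III(ii). Replacing $W_n(t,s)$ by $W_n(t,s+)$ affects only countably many $s$ for each $n$ and $t$. The $T_i$ lie on a lattice and $Y_1$ has a continuous law in [9], so (1.1) is a.s. unchanged.

We do not need the assumptions of [9] that the kernels are twice differentiable in $t$, that their derivatives converge, or that $na_n^r\to\infty$ for some $r\ge3$.

### 2.2. Preliminaries

We quote Hoeffding's inequality [6, Theorem 2] and the bounded case of Lindeberg's theorem [3, Theorem 27.2].

**PROPOSITION 2.1.** (i) *If $\xi_1,\dots,\xi_k$ are independent and $|\xi_i|\le c$, then for $z>0$*

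$$
P\Big[\Big|\sum_{i=1}^k(\xi_i-E\xi_i)\Big|\ge z\Big]\le2\exp\{-z^2/(2kc^2)\}.
$$

(ii) *For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be independent with mean zero and $|\xi_{ni}|\le c_n$. If $c_n\to0$ and $\sum_i\operatorname{Var}\xi_{ni}\to\sigma^2\ge0$, then $\sum_i\xi_{ni}\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.*

We also record three elementary consequences of the assumptions.

First, A.IV(i), (ii) give $a_n^{m+1}=O(\tau_n)$, so that $na_n^{2m+3}=O(\log a_n^{-1})=O(a_n^{-1})$. Thus $a_n=O(n^{-1/(2m+4)})$, and

$$
\log n=O(\log a_n^{-1}),\qquad a_n\log n\to0. \tag{2.1}
$$

Second, let $D_n=\sup_u|F_n(u)-F(u)|$. By monotonicity, $D_n$ exceeds the maximum of $|F_n-F|$ over the points $F^{-1}(j/n)$, $0<j<n$, by at most $1/n$. Proposition 2.1(i) at these points gives $P[D_n>n^{-1}+(6n^{-1}\log n)^{1/2}]\le2n^{-2}$. By the Borel-Cantelli lemma and (2.1),

$$
D_n=o(N^{-1/2})\quad\text{a.s.} \tag{2.2}
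$$

Third, by A.II and Taylor's formula, uniformly in $v\in\mathbb R$ and $\lambda+h\in J$,

$$
G^*_{\lambda+h}(v)=G_x(v)+\sum_{j=1}^mg_j(v)h^j+O(|h|^{m+1}). \tag{2.3}
$$

The left side lies in $[0,1]$, so the polynomial on the right is bounded on a fixed interval, uniformly in $v$. Interpolation at $m+1$ fixed points shows that the Borel functions $g_j$ are bounded. Taylor's formula for $\partial G^*_\eta(v)/\partial\eta$ then bounds that derivative as well, whence

$$
\sup_v|G^*_{\eta'}(v)-G^*_\eta(v)|\le C|\eta'-\eta|,\qquad\eta,\eta'\in J. \tag{2.4}
$$

## 3. Asymptotics of $\widehat G_{nx}$

Fix $y\in\mathbb R$, and put

$$
p=G_x(y),\qquad U_i=F(X_i),\qquad\psi_n(t,v)=W_n(t,y-v)-pW_n^*(t).
$$

Let $\mu_n(t,\eta)$ and $\nu_n(t,\eta)$ be the mean and variance of $\psi_n(t,Y)$ when $Y$ has d.f. $G^*_\eta$. Given $\mathbf X=(X_1,X_2,\dots)$, the $T_i$ are constants and the $Y_i$ are independent with d.f.'s $G^*_{U_i}$. When $t_n(x)>0$, centering at the conditional mean gives

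$$
t_n(x)\,[\widehat G_{nx}(y)-p]=S_n+\frac1N\sum_{i=1}^n\mu_n(T_i,U_i), \tag{3.1}
$$

where

$$
S_n=\frac1N\sum_{i=1}^n[\psi_n(T_i,Y_i)-\mu_n(T_i,U_i)].
$$

The first lemma turns sums over the design into integrals, and the second evaluates the integral that carries the bias. Both assume A.I–A.III and A.IV(i), (ii).

**LEMMA 3.1.** *Let $\phi_n(t,\eta)$ be any one of $W_n^*(t)$, $\mu_n(t,\eta)$ and $\nu_n(t,\eta)$. Then*

$$
\frac1N\sum_{i=1}^n\phi_n(T_i,U_i)=\int_{-1}^1\phi_n(t,\lambda-a_nt)\,dt+o(N^{-1/2})\quad\text{a.s.}
$$

**PROOF.** The functions $\psi_n$ and $\psi_n^2$ are uniformly bounded and uniformly Lipschitz in $t$, and their variation in $v$ is at most $CV_n(t)$. By integration by parts, the integrals of a function against two d.f.'s differ by at most its variation times the supremum distance between the d.f.'s. So (2.4) yields, for each of the three choices of $\phi_n$,

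$$
|\phi_n(t',\eta')-\phi_n(t,\eta)|\le C|t'-t|+CV_n(t)|\eta'-\eta|,\qquad t,t'\in\mathbb R,\quad\eta,\eta'\in J. \tag{3.2}
$$

Almost surely the $X_i$ are distinct, so the $F_n(X_i)$ run through $1/n,\dots,n/n$. The cells $[T_i,T_i+1/N)$ therefore partition the interval

$$
\big[(F_n(x)-1)/a_n,\ F_n(x)/a_n\big).
$$

This interval contains $[-1,1]$ for large $n$, because $F_n(x)\to\lambda\in(0,1)$. As $\phi_n$ vanishes for $|t|>1$, only the cells meeting $[-1,1]$ matter. For $t$ in such a cell, say the $i$th, we have $|t|\le2$, $|T_i-t|\le1/N$, and

$$
\begin{aligned}
|U_i-(\lambda-a_nt)|&=\big|[F(X_i)-F_n(X_i)]+[F_n(x)-F(x)]+a_n(t-T_i)\big|\\
&\le2D_n+1/n.
\end{aligned}
$$

In particular, all these points $U_i$ and $\lambda-a_nt$ lie in $J$ for large $n$. Apply (3.2) with $(t',\eta')=(T_i,U_i)$ and $\eta=\lambda-a_nt$, integrate over each of these cells, and add. Since $\int V_n\le C$, the sum and the integral in the lemma differ by at most $C(1/N+D_n+1/n)$. This is $o(N^{-1/2})$ a.s. by (2.2). $\square$

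**LEMMA 3.2.** *Let $\beta_n=\int[G_x(y-s)-p]\,dM_n(s)$. Then*

$$
\int_{-1}^1\mu_n(t,\lambda-a_nt)\,dt=\beta_n+O(a_n^{m+1})\qquad\text{and}\qquad\beta_n=O(b_n^{m+1}).
$$

**PROOF.** By Fubini's theorem,

$$
\mu_n(t,\eta)=\int[G^*_\eta(y-s)-p]\,W_n(t,ds).
$$

Insert (2.3) with $h=-a_nt$ and integrate in $t$. The term of order zero is $\beta_n$. For $1\le j\le m$, the term of order $j$ is the integral of $(-a_n)^jg_j(y-s)$ against the finite signed measure $\int t^jW_n(t,ds)\,dt$. That measure is zero, since its d.f. vanishes by A.III(iii). The remainder is bounded by $Ca_n^{m+1}\int V_n$, which proves the first assertion.

Next expand $G_x(y-s)$ about $y$, using A.I(ii). The powers $s,\dots,s^m$ integrate to zero by A.III(iv). Splitting the remainder at $|s|=b_n$ gives

$$
|\beta_n|\le C\int|s|^{m+1}|dM_n(s)|\le Cb_n^{m+1}\int V_n(t)\,dt+O(b_n^{m+1})=O(b_n^{m+1}).\qquad\square
$$

We can now prove the theorem of Mehra, Rama Krishnaiah and Rao.

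**THEOREM 3.1.** *Assume A.I–A.III and A.IV(i), (ii), and let $y\in\mathbb R$.*

(a) *With probability one, $|\widehat G_{nx}(y)-G_x(y)|=O(\tau_n)$.*

(b) *If A.IV(iii) holds as well, then*

$$
(na_n)^{1/2}\,[\widehat G_{nx}(y)-G_x(y)]\xrightarrow{\mathcal L}\mathcal N(0,\sigma_x^2(y)),
$$

*where $\sigma_x^2(y)=G_x(y)(1-G_x(y))\int k_1^2(t)\,dt$.*

**PROOF.** Lemma 3.1 with $\phi_n=W_n^*$, A.III(v) and bounded convergence give $t_n(x)\to\int k_1=1$ a.s. By (3.1), Lemma 3.1 with $\phi_n=\mu_n$, and Lemma 3.2,

$$
t_n(x)\,[\widehat G_{nx}(y)-p]=S_n+\beta_n+O(a_n^{m+1})+o(N^{-1/2})\quad\text{a.s.} \tag{3.3}
$$

Here $\beta_n+O(a_n^{m+1})=O(b_n^{m+1})$, which is $O(\tau_n)$ in case (a) and $o(N^{-1/2})$ in case (b). It remains to treat $S_n$.

(a) Let $c$ be a uniform bound for $|\psi_n|$. For large $n$, at most $2N+1\le3N$ of the $T_i$ lie in $[-1,1]$, and the other summands of $S_n$ vanish. Apply Proposition 2.1(i) given $\mathbf X$ and take expectations, to get

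$$
P\big[|S_n|\ge c(12N^{-1}\log n)^{1/2}\big]\le2n^{-2}.
$$

The Borel-Cantelli lemma and (2.1) give $S_n=O(\tau_n)$ a.s., and (a) follows from (3.3).

(b) Lemma 3.1 with $\phi_n=\nu_n$, followed by (3.2), gives

$$
\operatorname{Var}(N^{1/2}S_n\mid\mathbf X)=\frac1N\sum_{i=1}^n\nu_n(T_i,U_i)=\int_{-1}^1\nu_n(t,\lambda)\,dt+o(1)\quad\text{a.s.}
$$

For each $t$, A.III(v) and the continuity of $G_x$ imply that $\psi_n(t,v)\to k_1(t)(I_{[v\le y]}-p)$ for $G_x$-almost every $v$. By bounded convergence, $\nu_n(t,\lambda)\to k_1^2(t)\,p(1-p)$, and the last integral tends to $\sigma_x^2(y)$.

Given $\mathbf X$, the summands of $N^{1/2}S_n$ are independent, centered, and bounded by $2cN^{-1/2}$. Proposition 2.1(ii) thus applies for almost every value of $\mathbf X$, so that for each real $\theta$

$$
E\big[\exp(\mathrm i\theta N^{1/2}S_n)\mid\mathbf X\big]\to\exp\{-\theta^2\sigma_x^2(y)/2\}\quad\text{a.s.}
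$$

Taking expectations shows that $N^{1/2}S_n\xrightarrow{\mathcal L}\mathcal N(0,\sigma_x^2(y))$. Now (3.3) and Slutsky's theorem give (b). $\square$

The proof also shows exactly what the conditions on the second variable have to supply.

**COROLLARY 3.1.** *Assume A.I(i), A.II, A.III(i)–(iii), (v) and A.IV(i), and let $G_x$ be continuous. If $a_n^{m+1}=O(\tau_n)$, then conclusion (a) holds at $y$ if and only if $\beta_n=O(\tau_n)$. If $N^{1/2}a_n^{m+1}\to0$, then conclusion (b) holds at $y$ if and only if $N^{1/2}\beta_n\to0$.*

**PROOF.** The omitted assumptions were used only to bound $\beta_n$, to make $G_x$ continuous, and to bound $a_n^{m+1}$. Hence (3.3) and the conclusions about $t_n(x)$ and $S_n$ remain valid, and the first equivalence follows. For the second, note also that if $Z_n$ converges in law and the $c_n$ are constants, then $Z_n+c_n$ has the same limit law exactly when $c_n\to0$. $\square$

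**REMARK 3.1.** Kernel bounds for each fixed $n$ would not suffice for the theorem. Take $a_n=b_n=n^{-1/4}$ and a smooth kernel $k_1$ supported in $[-1,1]$ whose moments of orders $1,\dots,m$ vanish. Choose a smooth $\chi$ supported in $[1/2,3/2]$, with $\chi(1)=1$ and vanishing moments of orders $0,\dots,m$. For $n\ge2$, set

$$
W_n(t,s)=[k_1(t)+n\chi(Nt)]\,I_{[s\ge0]}.
$$

Each $W_n$ is bounded, is smooth in $t$, and satisfies the moment and tail conditions. At each fixed $t$, the added term and all its derivatives are eventually zero.

However, the single observation with $NT_i=1$ receives weight $n+O(1)$, while the remaining weights have absolute sum $O(N)=o(n)$. Thus $\widehat G_{nx}(y)$ is a.s. within $o(1)$ of the set $\{0,1\}$, and it is inconsistent whenever $0<G_x(y)<1$.
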